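# Version-Space Intersections as Unions: A Short Proof of the Merging Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirsh's merging theorem computes the boundary sets of the intersection of two version spaces from their own boundary sets, assuming only that the intersection is definite. This paper gives a short proof under the same hypothesis. The intersection is written as a union of pieces, one for each pair of boundary elements. The merging formula then says to minimize within each piece and afterward minimize over the survivors. Hirsh's union algorithm is the same procedure applied to two pieces, so one argument establishes both. His criteria for when a set, an intersection, or a union is a version space are also proved. No finiteness or lattice assumption is made, and no earlier theorem is used.

## 1 Introduction and Motivation

A version space is a set of candidate concepts that can be stored by keeping only its most specific and most general members [Mitchell, 1982; Hirsh, 1991]. Combining two bodies of evidence means intersecting two such sets, which leads to the following problem:

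Given:

- *Boundary Sets:* The minimal and maximal members of each of two version spaces.
- *Definiteness:* A guarantee that each concept in the intersection lies between a minimal and a maximal member of the intersection.

Determine:

- The minimal and maximal members of the intersection.

The solution is Theorem 6 of [Hirsh, 1991], taken here as the main theorem of that paper. The original proof starts from the formula and verifies it. It consists of a membership lemma and two inclusions. Each inclusion shows afresh that a minimal member of the intersection is a most specific generalization of some pair, and each ends with its own argument by contradiction. The union algorithm then receives a separate proof by two more inclusions.

The proof below derives the formula instead. The distributive law turns the intersection into a union, and a four-sentence lemma gives the minimal elements of any definite union. The whole argument consists of Lemma 1 and the two displayed equations in the proof of Theorem 3. The remaining theorems recover Hirsh's characterization of version spaces and his other results on intersections and unions.

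## 2 Background

Boundary sets are due to Mitchell [1982]. The definitions of convexity, definiteness, and representability below, and the statements of all five theorems, follow Hirsh [1991].

The closest related work is that of Gunter *et al.* [1991; 1997], who treat version spaces as convex subsets of a partial order and determine when merging preserves *finite* representability. Calculating with upward and downward closures belongs to that line of work. Boldi and Vigna [2015, Theorems 2 and 3] use closures to give short proofs of the corresponding one-sided formulas for antichains. Their formula for intersections assumes a semilattice.

The familiar closure calculation needs every common generalization of two concepts to lie above a most specific common generalization of them. This holds in finite languages and in lattices, but it can fail under Hirsh's hypothesis, as Example 1 of Section 5 shows. That calculation therefore does not prove the full theorem.

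The identity in Lemma 1 is also known. In choice theory it is called *path independence* [Plott, 1973], and Danilov and Koshevoy [2021, Section 3.3] derive its form for arbitrary families by a similar argument. The contribution here is to recognize the merging formula as an instance of this identity, in a form that assumes nothing about the individual pieces.

## 3 Terminology and Notation

The concept description language *CDL* is any set, finite or infinite, with a partial order $\preceq$. In concept learning the order is inclusion of extensions, and definitions with the same extension are identified. The words "above" and "below" allow equality.

For $C \subseteq CDL$, the sets of minimal and maximal elements of $C$ are $\mathrm{Min}(C)$ and $\mathrm{Max}(C)$. The upward and downward closures of $C$ are

$$
{\uparrow}C=\{x \in CDL \mid c\preceq x \text{ for some } c\in C\},\qquad
{\downarrow}C=\{x \in CDL \mid x\preceq c \text{ for some } c\in C\}.
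$$

For a single concept $c$ these are written ${\uparrow}c$ and ${\downarrow}c$. The most specific common generalizations and most general common specializations of $a$ and $b$ are

$$
\mathrm{MSG}(a,b)=\mathrm{Min}({\uparrow}a\cap{\uparrow}b),\qquad
\mathrm{MGS}(a,b)=\mathrm{Max}({\downarrow}a\cap{\downarrow}b).
$$

Reversing the order exchanges Min with Max, ${\uparrow}$ with ${\downarrow}$, and MSG with MGS. It leaves the three definitions of the next section unchanged, so each statement about maximal elements follows from its counterpart for minimal elements.

## 4 Criteria for Representability

### 4.1 Convexity

A convex set contains every concept that lies between two of its members. In terms of closures:

**Definition 1** *$C$ is convex if $C={\uparrow}C\cap{\downarrow}C$.*

### 4.2 Definiteness

In a definite set, each member lies above a minimal member and below a maximal one:

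**Definition 2** *$C$ is definite if $C\subseteq{\uparrow}\mathrm{Min}(C)\cap{\downarrow}\mathrm{Max}(C)$.*

A definite set can be minimized in two rounds, however it is cut into pieces. The pieces may overlap, may be infinite in number, and need not be definite themselves.

**Lemma 1** *If $V=\bigcup_i X_i$ is definite, then*

$$
\mathrm{Min}(V)=\mathrm{Min}\Big(\bigcup_i \mathrm{Min}(X_i)\Big).
$$

**Proof:** Let $K=\bigcup_i\mathrm{Min}(X_i)$, a subset of $V$. An element of $\mathrm{Min}(V)$ is minimal in every subset of $V$ that contains it: first in some $X_i$, which places it in $K$, and then in $K$. Conversely, if $c\in\mathrm{Min}(K)$, definiteness gives an $m\in\mathrm{Min}(V)$ with $m\preceq c$. As just shown $m\in K$, so $c=m$. □

### 4.3 Representability by Boundary Sets

A set is representable when the inclusion of Definition 2 is an equality:

**Definition 3** *Let $S=\mathrm{Min}(C)$ and $G=\mathrm{Max}(C)$. The set $C$ is representable by boundary sets, or is a version space, if $C={\uparrow}S\cap{\downarrow}G$.*

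Both directions of Hirsh's characterization (his Theorems 3 and 4) can now be proved at once.

**Theorem 1** *A subset $C$ of the CDL is representable by boundary sets if and only if it is convex and definite.*

**Proof:** Either side implies that $C$ is definite, so assume that it is. Then $S\subseteq C\subseteq{\uparrow}S$, which gives ${\uparrow}S={\uparrow}C$. Likewise ${\downarrow}G={\downarrow}C$. The equations in Definitions 1 and 3 are therefore the same equation. □

## 5 Version-Space Intersections

From here on $VS_1$ and $VS_2$ are version spaces, with $S_i=\mathrm{Min}(VS_i)$ and $G_i=\mathrm{Max}(VS_i)$. The first result (Hirsh's Theorem 5 and Corollary 1) explains the hypothesis of the merging theorem.

**Theorem 2** *$VS_1\cap VS_2$ is convex. Hence it is a version space exactly when it is definite.*

**Proof:** Each $VS_i$ is convex by Theorem 1, so a concept between two members of the intersection belongs to both. The second claim follows from Theorem 1. □

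The main theorem needs only Definition 3 and Lemma 1.

**Theorem 3 (Version-Space Merging)** *Suppose that $VS_1\cap VS_2$ is definite. Then $\mathrm{Min}(VS_1\cap VS_2)$ equals*

$$
S_{1\cap2}=\mathrm{Min}\big(\{s\in\mathrm{MSG}(s_1,s_2)\mid s_1\in S_1,\ s_2\in S_2,\ \exists g_1\in G_1,\,g_2\in G_2:\ s\preceq g_1,\ s\preceq g_2\}\big),
$$

*and $\mathrm{Max}(VS_1\cap VS_2)$ equals*

$$
G_{1\cap2}=\mathrm{Max}\big(\{g\in\mathrm{MGS}(g_1,g_2)\mid g_1\in G_1,\ g_2\in G_2,\ \exists s_1\in S_1,\,s_2\in S_2:\ s_1\preceq g,\ s_2\preceq g\}\big).
$$

**Proof:** Let $D={\downarrow}G_1\cap{\downarrow}G_2$, so that the existential condition in $S_{1\cap2}$ reads $s\in D$. By Definition 3 and the distributive law,

$$
VS_1\cap VS_2\;=\;{\uparrow}S_1\cap{\uparrow}S_2\cap D\;=\bigcup_{s_1\in S_1,\ s_2\in S_2}\big({\uparrow}s_1\cap{\uparrow}s_2\cap D\big).
$$

Everything below a member of $D$ is in $D$. A member of a piece is therefore minimal in that piece exactly when it is minimal in ${\uparrow}s_1\cap{\uparrow}s_2$:

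$$
\mathrm{Min}\big({\uparrow}s_1\cap{\uparrow}s_2\cap D\big)=\mathrm{MSG}(s_1,s_2)\cap D.
$$

For these pieces Lemma 1 states that $\mathrm{Min}(VS_1\cap VS_2)=S_{1\cap2}$. Reversing the order gives the formula for $G_{1\cap2}$. □

Two examples, which are not needed for the proof, show the role of definiteness.

**Examples:** Concepts are sets of objects, ordered by inclusion. The objects are the natural numbers and three further objects $p,q,r$. For $n\ge 0$ put

$$
d_n=\{q,r\}\cup\{n,n+1,\ldots\},\qquad c_n=d_n\cup\{p\}.
$$

In each language below, $VS_1$ consists of the concepts containing $p$ or $q$, and $VS_2$ of those containing $r$. Both are version spaces, with $S_1=\{\{p\},\{q\}\}$, $S_2=\{\{r\}\}$, and $G_1=G_2=\{c_0\}$.

1. *The pieces need not be definite.* Let the language consist of $\{p\},\{q\},\{r\},\{p,r\}$ and all the $c_n$. The intersection has least element $\{p,r\}$ and greatest element $c_0$, so Theorem 3 applies. However, the piece for the pair $\{q\},\{r\}$ is the infinite descending chain $c_0\succ c_1\succ\cdots$. This pair has common generalizations but no most specific one, so the identity ${\uparrow}a\cap{\uparrow}b={\uparrow}\mathrm{MSG}(a,b)$ is unavailable.

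2. *The hypothesis on the intersection cannot be dropped.* Let the language consist of $\{p\},\{q\},\{r\},c_0$ and all the $d_n$. The intersection is the chain $c_0\succ d_0\succ d_1\succ\cdots$, which has no minimal element. Yet $\mathrm{MSG}(\{p\},\{r\})=\{c_0\}$ and $\mathrm{MSG}(\{q\},\{r\})=\emptyset$, so $S_{1\cap2}=\{c_0\}$.

## 6 Version-Space Unions

For the union of two version spaces, the hypothesis of Lemma 1 always holds (Hirsh's Theorem 7 and Corollary 2).

**Theorem 4** *$VS_1\cup VS_2$ is definite. Hence it is a version space exactly when it is convex.*

**Proof:** Let $W=VS_1\cup VS_2$ and $T=S_1\cup S_2$. Every element of $W$ lies above a member of $T$. Thus from any member of $T$ that is not minimal in $W$, one can descend strictly to another member of $T$. Two successive descents are impossible, since two of the three concepts involved would be minimal in the same $VS_i$. So every element of $W$ lies above a member of $\mathrm{Min}(W)$. Reversing the order completes the proof of definiteness, and Theorem 1 gives the second claim. □

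The union algorithm (Hirsh's Theorem 8) now needs no argument of its own.

**Theorem 5 (Version-Space Union)** *$\mathrm{Min}(VS_1\cup VS_2)=\mathrm{Min}(S_1\cup S_2)$ and $\mathrm{Max}(VS_1\cup VS_2)=\mathrm{Max}(G_1\cup G_2)$.*

**Proof:** By Theorem 4, Lemma 1 and its order reversal apply to the two pieces $VS_1$ and $VS_2$. □

## 7 Concluding Remarks

The merging and union algorithms are one procedure applied to two families of pieces. Each part of the merging formula corresponds to one step of the proof. The pairs come from the distributive law, the MSG operation and the test against the $G$-sets come from minimizing a piece, and the outer Min comes from Lemma 1. Definiteness is used once for each boundary, and Example 2 shows that it cannot be omitted.

This is the simplest proof of the full merging theorem that I know. The detailed comparisons above are with the proofs of Hirsh [1991] and of Boldi and Vigna [2015]. My account of Gunter *et al.* rests on the abstract of their 1991 paper and on my recollection of their methods, and I have not compared their proofs line by line.
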